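\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{fullpage}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bT{\mathbb{T}}
\def\bE{\mathbb{E}}
\def\dx{{\Delta x}}
\def\dt{{\Delta t}}
\def\eps{\varepsilon}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-parametric estimation of reversible periodic diffusions\\ with rough potentials: bin size, time-step, and a doubling test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic differential equation fitted to a stationary trajectory by a symmetrized, overlapping-bin version of the conditional-expectation (Kramers--Moyal) estimators. The data come from a reversible, uniformly elliptic diffusion with periodic coefficients in any dimension. Its potential and diffusion matrix are only bounded and measurable, and no separation of scales is assumed. First, for every time-step $\dt\le1$ and bin size $\dx\le1$, we determine the bias of integrated autocorrelations up to constant factors and a remainder $O(\dx^2+\dt)$. It is the energy of the solution of a Poisson equation in a band of wavelengths extending from about $\sqrt\dt$ to about $\max(\dx,\sqrt\dt)$. For $\dx\le\sqrt\dt$ the biases of the correlation functions are summable over dyadic time-steps, uniformly in the coefficients. Next, we prove that one observable number certifies a given step. If $\dx\le\sqrt\dt$ and the mean squared increments per unit time at steps $\dt$ and $2\dt$ differ by $\delta$, then the bias is at most $C(\delta+\dt)^\alpha$ for some $\alpha>0$. In dimension one it has exact order $\delta$, up to $O(\dt\log(2/\dt))$. Finally, selecting the step from a finely sampled trajectory of length $T$ gives an error $O(1/\log T)$, and this order is sharp for the estimators among which we select.
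\end{abstract}

\section{Introduction}
\label{sec:intro}

Reduced stochastic models are often built by sorting a stationary time-series into bins and averaging the increments and their squares in each bin. The fitted equation is then used in place of the original system, so it should reproduce the statistics of that system. The user has to choose a time-step $\dt$ and a bin size $\dx$. For scalar equations with smooth coefficients, Chen and Timofeyev \cite{CT} found a bias of order $\dx^2+\dt$ and recommended $\dx\sim\sqrt\dt$. They also suggested checking a fit by repeating it with the step $2\dt$. They left open how the two discretizations interact when the potential oscillates on many scales. In that case there is no useful bound on the drift, and It\^o--Taylor expansions do not apply.

In this paper we answer this question for reversible, uniformly elliptic diffusions with periodic coefficients and a bounded measurable potential, in any dimension. We use a symmetrized version of the estimators with overlapping bins, and we judge the fitted equation by its time-correlation functions. There are three main results.

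(i) The bias of an integrated autocorrelation is comparable, up to $O(\dx^2+\dt)$, to the energy of the corresponding Poisson solution in an explicit band of wavelengths (Theorem \ref{thm:bias}). The band does not depend on $\dx$ as long as $\dx\le\sqrt\dt$, and it widens for larger bins. No fixed step works for all potentials. However, when $\dx\le\sqrt\dt$, at most $C/\eps$ dyadic steps have bias larger than $\eps$, regardless of how rough the potential is.

(ii) For $\dx\le\sqrt\dt$, comparing $\dt$ with $2\dt$ is a valid test, and it suffices to compare one scalar, the mean squared increment per unit time (Theorem \ref{thm:test}). In dimension one the test is also necessary and gives the order of the bias.

(iii) With a step selected from a finely sampled trajectory of length $T$, the worst-case error of the method has order $1/\log T$ (Theorem \ref{thm:total}).

Non-parametric estimation of smooth coefficients is treated in \cite{GHR,CGR}. For two-scale potentials, Pavliotis and Stuart \cite{PS} showed that the usual estimators miss the homogenized coefficients unless the data are subsampled. Further results on subsampling and alternatives to it include \cite{ART,CVE,KPK,GZ}. These works let a small parameter tend to zero and estimate a limiting equation, which need not exist in our setting. Recently, Lindner et al.\ \cite{LSTW} proposed selecting the step from the lengths of monotone runs. Their rule needs no small parameter, and its justification is a limit theorem for data generated by the target equation. For effective dynamics along a reaction coordinate, variational comparisons of spectra appear in \cite{ZHS,NKBC}, and \cite{NKBC} studies finite steps numerically. In numerical homogenization the coefficient is known, and it can be coarse-grained without scale separation \cite{OZ}. The a posteriori criterion for a local effective coefficient in \cite{GP} is the nearest analog of (ii) that we know. We are not aware of earlier error bounds for conditional-expectation estimators that are uniform over bounded potentials.

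Section \ref{sec:est} defines the estimators, and section \ref{sec:forms} develops the quadratic forms that take the place of It\^o--Taylor expansions. The bias is analyzed in section \ref{sec:bias} and the total error in section \ref{sec:total}. Section \ref{sec:ex} contains examples and section \ref{sec:conc} concludes. The two estimates behind the doubling test are proved in the appendices.

\section{Non-parametric estimation of drift and diffusion}
\label{sec:est}

Let $X_t$ be the diffusion in $\bR^d$ with generator
\begin{equation}
\label{model}
L=\frac1{2\rho}\dv(\rho a\nabla),\qquad \Lambda^{-1}\le\rho\le\Lambda,\qquad \Lambda^{-1}I\le a\le\Lambda I,
\end{equation}
defined through its Dirichlet form. The function $\rho$ and the symmetric matrix $a$ are measurable and $\bZ^d$-periodic, and $\rho$ has integral one over $\bT^d=\bR^d/\bZ^d$. The basic example is $dX_t=-\nabla U(X_t)dt+dW_t$, where $\rho\propto e^{-2U}$. Then \eqref{model} restricts $\max U-\min U$ and no derivative of $U$. We start $X$ from the density $\rho$, so that it is stationary and reversible on $\bT^d$. Increments are always taken in $\bR^d$.

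We write $P_t=e^{tL}$ and
\[
\tau=\dt\in(0,1],\qquad h=\dx\in(0,1],\qquad \ell=\max(h,\sqrt\tau).
\]
Fix a smooth even probability density $\eta$ supported in the unit ball. The positive constants $c,C,\alpha$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $d$, $\Lambda$ and $\eta$. The norm of $L^2(\bT^d)$ is $\|\cdot\|$.

By Aronson's bounds (see \cite{Ar}, and \cite{SC} for operators with a weight), the joint density $q$ of $X_0\in\bT^d$ and $\xi=X_\tau-X_0$ satisfies
\begin{equation}
\label{gauss}
c\tau^{-d/2}e^{-C|\xi|^2/\tau}\le q(x,\xi)\le C\tau^{-d/2}e^{-c|\xi|^2/\tau}.
\end{equation}

\subsection{Estimators with overlapping bins}

The data are $U_j=X_{j\tau}$, $j=0,\dots,N$. Put $\xi_j=U_{j+1}-U_j$ and $T=N\tau$, and let $\eta_h$ be the periodization of $h^{-d}\eta(\cdot/h)$. We estimate the stationary density, the drift and the diffusion matrix by
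\begin{align}
\hat\rho(z)&=\frac1{2N}\sum_{j<N}\big[\eta_h(z-U_j)+\eta_h(z-U_{j+1})\big],\label{rhohat}\\
\hat\rho(z)\hat b(z)&=\frac1{2T}\sum_{j<N}\xi_j\big[\eta_h(z-U_j)-\eta_h(z-U_{j+1})\big],\label{bhat}\\
\hat\rho(z)\hat a(z)&=\frac1{T}\sum_{j<N}\xi_j\xi_j^{\top}\int_0^1\eta_h(z-U_j-\theta\xi_j)\,d\theta.\label{ahat}
\end{align}
These differ from the estimators in \cite{CT} in three ways. The bins overlap and use all available points, the series is read in both directions of time, and each squared increment is spread along its chord. The last device is borrowed from Hardy's definition of the local stress in molecular dynamics \cite{Ha}.

Integration in $\theta$ gives $\dv(\hat\rho\hat a)=2\hat\rho\hat b$. Hence the fitted equation
\[
d\hat X_t=\hat b(\hat X_t)dt+\hat a(\hat X_t)^{1/2}dW_t
\]
has generator $(2\hat\rho)^{-1}\dv(\hat\rho\hat a\nabla)$ and is reversible with stationary density $\hat\rho$. If $\hat\rho$ or $\hat a$ degenerates somewhere, we let $\hat X$ be Brownian motion.

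Replacing the right-hand sides of \eqref{rhohat}--\eqref{ahat} by their expectations defines smooth coefficients $\bar\rho,\bar b,\bar a$ and a diffusion $\bar X=\bar X_{\tau,h}$. This is the equation fitted to an infinitely long series. If $S$ denotes convolution with $\eta_h$, then by reversibility
\begin{equation}
\label{pop}
\bar\rho=S\rho,\qquad \bar\rho\bar b=S(\rho b_\tau),\qquad
\bar L=\frac1{2\bar\rho}\dv(\bar\rho\bar a\nabla)=\frac12\bar a:\nabla^2+\bar b\cdot\nabla,
\end{equation}
where $b_\tau(x)=\tau^{-1}\bE[\xi\,|\,X_0=x]$. By \eqref{gauss}, $|b_\tau|\le C/\sqrt\tau$.

\subsection{Error of the fitted equation}

For a real periodic observable $f$, let $R^X_f(t)=\Cov(f(X_0),f(X_t))$ in the stationary regime, and let $I_f^X=\int_0^\infty R_f^X(t)dt$. We compare two reversible diffusions by
\[
\dist(X,Y)=\min\Big\{1,\ \sup_{\|f\|_{H^{d+1}}\le1}\ \sup_{t\ge0}\,(1+t)^2\,\big|R_f^X(t)-R_f^Y(t)\big|\Big\}.
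\]
Here $\|f\|_{H^s}^2=\sum_k(1+|k|^2)^s|f_k|^2$, where $f_k$, $k\in\bZ^d$, are the Fourier coefficients. This distance satisfies the triangle inequality. It controls $I_f$ because of the weight, and cross-correlations by polarization. We call $\dist(X,\bar X)$ the bias.

\section{Quadratic Forms}
\label{sec:forms}

In sections \ref{sec:forms}--\ref{sec:total} functions are taken modulo constants, and $\|v\|$ refers to the representative with mean zero. Symmetric forms $F(v,\psi)$ are extended complex-bilinearly, and $F(v)=F(v,v^*)$, where $v^*$ is the complex conjugate. Let $m$ and $\bar m$ be the covariance forms under $\rho$ and $\bar\rho$, and put
\[
\cE(v)=\frac12\int\rho\, a\nabla v\cdot\nabla v^*,\qquad
\bar\cE(v)=\frac12\int\bar\rho\,\bar a\nabla v\cdot\nabla v^*,\qquad
\cE_\tau(v)=\frac1{2\tau}\bE|v(X_\tau)-v(X_0)|^2 .
\]
Then $\cE_\tau(v,\psi)=-\int\rho\,\psi L_\tau v$, where $L_\tau=(P_\tau-I)/\tau$.

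Let $\theta$ be uniform on $[0,1]$ and let $\zeta$ have density $h^{-d}\eta(\cdot/h)$, with $\theta$, $\zeta$ and $X$ independent. Consider
\[
Z_v=\xi\cdot\nabla v(X_0+\theta\xi+\zeta).
\]
By \eqref{ahat}, $\bar\cE(v)=\bE|Z_v|^2/(2\tau)$. Moreover, $\bE[Z_v\,|\,X_0,\xi]=Sv(X_\tau)-Sv(X_0)$. Conditioning therefore gives two exact decompositions,
\begin{align}
\bar\cE(v)&=\cE_\tau(Sv)+G(v), & G(v)&=\frac1{2\tau}\bE\Var(Z_v\,|\,X_0,\xi),\label{decE}\\
\bar m(v)&=m(Sv)+G_0(v), & G_0(v)&=\bE\Var(v(X_0+\zeta)\,|\,X_0).\label{decm}
\end{align}
Note that $0\le G_0(v)\le C\min(\|v\|^2,h^2\|\nabla v\|^2)$. The bias will be expressed through the \emph{band energy}
\begin{equation}
\label{band}
W(u)=\sum_{k\ne0}w(k)\,|k|^2|u_k|^2,\qquad w(k)=\min\Big\{\ell^2|k|^2,\ 1,\ \frac1{\tau|k|^2}\Big\}.
\end{equation}
The weight equals one for wavelengths $1/|k|$ between $\sqrt\tau$ and $\ell$, and decays quadratically on both sides.

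\begin{lemma}
\label{lem:forms}
The coefficients $\bar\rho,\bar a$ satisfy the bounds in \eqref{model} with $C$ in place of $\Lambda$, and $|\nabla\bar a|\le C/h$. Moreover,
\begin{equation}
\label{mult}
\cE_\tau(v)\asymp\sum_k\min(|k|^2,\tau^{-1})|v_k|^2,\qquad G(v)\asymp\sum_k|k|^2\min(1,\ell^2|k|^2)|v_k|^2 .
\end{equation}
Let $K(u,v)=\cE_\tau(u-Sv)+G(v)$, and let $\Pi$ be the projection on the frequencies $|k|\le1/\ell$. For all $u,v\in H^1$,
\begin{equation}
\label{K}
K(u,v)\ge cW(u),\qquad K(u,\Pi u)\le CW(u),\qquad \|u-S\Pi u\|\le C\ell\|\nabla u\|.
\end{equation}
\end{lemma}

\begin{proof}
Each of $\bar\rho\bar a(z)$, $\cE_\tau(v)$ and $G(v)$ is the integral of a non-negative quantity against $q$. By \eqref{gauss}, it suffices to compute them when $X_0$ is uniform and $\xi$ is an independent centered Gaussian vector whose covariance is a constant times $\tau I$. Then $\bar\rho\bar a$ is a constant multiple of $I$. Together with $\bar\rho=S\rho$ this gives ellipticity. Replacing $\eta_h$ by $|\nabla\eta_h|$ gives the gradient bound.

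In the Gaussian case the two forms are translation invariant. Their multipliers are
\[
\frac1\tau\bE[1-\cos(2\pi k\cdot\xi)]\qquad\text{and}\qquad
\frac1{2\tau}\bE\Big[(2\pi k\cdot\xi)^2\Big(1-\tilde\eta(hk)^2\,\frac{\sin^2(\pi k\cdot\xi)}{(\pi k\cdot\xi)^2}\Big)\Big],
\]
where $\tilde\eta$ is the Fourier transform of $\eta$. We have $1-pp'\asymp(1-p)+(1-p')$ for $p,p'\in[0,1]$. Both $1-\tilde\eta(y)^2$ and $1-y^{-2}\sin^2y$ are comparable to $\min(1,|y|^2)$. This proves \eqref{mult}.

The smaller of the two multipliers in \eqref{mult} is $w(k)|k|^2$, and $|u_k|\le|u_k-\tilde\eta(hk)v_k|+|v_k|$. This gives the first inequality in \eqref{K}. The other two follow mode by mode from $|1-\tilde\eta(hk)|\le Ch|k|$.
\end{proof}

\section{Bias of the Fitted Equation}
\label{sec:bias}

\subsection{Dependence on $\dt$ and $\dx$}

\begin{theorem}
\label{thm:bias}
Let $X$ satisfy \eqref{model}.

(a) Let $\|f\|_{H^2}\le1$ and let $u$ be the periodic solution of $-Lu=f-\int f\rho$. For all $\tau,h\in(0,1]$,
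\begin{equation}
\label{twosided}
cW(u)-C\ell^2\ \le\ I_f^X-I_f^{\bar X}\ \le\ CW(u)+C\ell^2 .
\end{equation}

(b) There are numbers $\nu(k)\ge0$, independent of $\tau$ and $h$, such that $\sum_{k\neq0}\nu(k)\le C$ and
\[
\dist(X,\bar X_{\tau,h})\le\sum_{k\ne0}w(k)\nu(k)+C\ell^2\log(2/\ell).
\]

(c) If $\tau_0\le1$, $\tau_j=2^{-j}\tau_0$ and $h_j\le\sqrt{\tau_j}$, then $\ \sum_{j\ge0}\dist(X,\bar X_{\tau_j,h_j})\le C$.
\end{theorem}

For smooth coefficients $W(u)\le\ell^2\|u\|_{H^2}^2$, and (a) gives the order $\dx^2+\dt$ found in \cite{CT} for the coefficients. In general, structure much finer than $\sqrt\dt$ is averaged correctly by the process during one step, and structure much coarser than $\ell$ is resolved by the estimator. Whatever lies in between makes the fitted equation decorrelate too quickly, in the sense of $I_f$.

\begin{proof}
By the Poincar\'e inequality there is $c_1>0$, depending only on $d,\Lambda,\eta$, such that $X$ and $\bar X$ have spectral gap at least $4c_1$. Let $\gamma$ be the contour formed by the rays $\lambda=-c_1+re^{\pm3\pi i/4}$, $r\ge0$. For $\lambda\in\gamma\cup\{0\}$ and $s\ge2c_1$ we have
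\begin{equation}
\label{sector}
|\lambda+s|\ge c(|\lambda|+s).
\end{equation}
Fix such a $\lambda$ and $\|f\|_{H^2}\le1$. Let $u=u_\lambda=(\lambda-L)^{-1}f$ and $\bar u=(\lambda-\bar L)^{-1}f$, modulo constants. By \eqref{sector} and the spectral theorem,
\begin{equation}
\label{res}
\|\nabla u\|+\|\nabla\bar u\|\le\frac{C\|\nabla f\|}{1+|\lambda|},\qquad \|\nabla Lu\|\le C .
\end{equation}
Introduce the forms
\[
B_\tau=\lambda m+\cE_\tau,\qquad \bar B=\lambda\bar m+\bar\cE,\qquad \Gamma=\lambda G_0+G .
\]
By \eqref{decE} and \eqref{decm}, $\bar B(v,\psi)=B_\tau(Sv,S\psi)+\Gamma(v,\psi)$.

Since $0\le s-(1-e^{-\tau s})/\tau\le\tau s^2$, the spectral theorem gives $|(\cE-\cE_\tau)(u,\psi)|\le\tau\cE(Lu)^{1/2}\cE(\psi)^{1/2}$. Also $\bar m(f,\psi)=m(f,S\psi)+O(h^2\|\nabla\psi\|)$, by \eqref{decm} and $\|f-Sf\|\le Ch^2$. Therefore
\[
m(f,\psi)=B_\tau(u,\psi)+O(\ell^2\|\nabla\psi\|),\qquad \bar m(f,\psi)=B_\tau(u,S\psi)+O(\ell^2\|\nabla\psi\|).
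\]
Take any $v\in H^1$ and put $e=u-Sv$. As $\bar B(\bar u,\psi)=\bar m(f,\psi)$, we obtain
\begin{align}
m(f,u)-2\bar m(f,v)+\bar B(v,v)&=B_\tau(e,e)+\Gamma(v,v)+O\big(\ell^2(\|\nabla u\|+\|\nabla v\|)\big),\label{id1}\\
\bar B(\bar u-v,\psi)&=B_\tau(e,S\psi)-\Gamma(v,\psi)+O(\ell^2\|\nabla\psi\|),\label{id2}\\
\bar m(f,\bar u)&=2\bar m(f,v)-\bar B(v,v)+\bar B(\bar u-v,\bar u-v).\label{id3}
\end{align}

(a) Take $\lambda=0$. Then $I_f^X=m(f,u)$, $I_f^{\bar X}=\bar m(f,\bar u)$, and the main term in \eqref{id1} is $K(u,v)$. By \eqref{id3}, the left side of \eqref{id1} is at least $I_f^X-I_f^{\bar X}$ for real $v$, with equality for $v=\bar u$. Apply \eqref{K} with $v=\Pi u$ for the upper bound and with $v=\bar u$ for the lower bound.

(b) Take $\lambda\in\gamma$ and $v=\Pi u$, and let $\|\psi\|_\lambda^2=\|\nabla\psi\|^2+|\lambda|\|\psi\|^2$. The form $\bar B$ is bounded in this norm. Applying \eqref{sector} to the Rayleigh quotient gives $|\bar B(\psi,\psi^*)|\ge c\|\psi\|_\lambda^2$. We use the Cauchy--Schwarz inequality for each of $m,\cE_\tau,G_0,G$ in \eqref{id2}, with $\psi=(\bar u-v)^*$. By \eqref{K} this yields
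\[
\|\bar u-v\|_\lambda^2\le C\big(W(u)+|\lambda|\ell^2\|\nabla u\|^2+\ell^4\big).
\]
The same quantity bounds $|B_\tau(e,e)|+|\Gamma(v,v)|$. So \eqref{res}, \eqref{id1} and \eqref{id3} give
\[
|m(f,u)-\bar m(f,\bar u)|\le C\Big(W(u_\lambda)+\frac{\ell^2}{1+|\lambda|}+\ell^4\Big).
\]
For $t\ge\ell^2$ we insert this in $R_f^X(t)=(2\pi i)^{-1}\int_\gamma e^{\lambda t}m(f,u_\lambda)d\lambda$ and its analog for $\bar X$, where $|e^{\lambda t}|=e^{-c_1t-rt/\sqrt2}$. For $t\le\ell^2$ both correlation functions are within $Ct$ of their initial values, and these values differ by $O(h^2)$. Hence
\begin{equation}
\label{contour}
\sup_{t\ge0}(1+t)^2|R_f^X(t)-R_f^{\bar X}(t)|\le C\int_\gamma W(u_\lambda)|d\lambda|+C\ell^2\log(2/\ell).
\end{equation}
Let $u_\lambda^n=(\lambda-L)^{-1}e^{2\pi in\cdot x}$ for $n\in\bZ^d$. If $\|f\|_{H^{d+1}}\le1$, then $W(u_\lambda)\le\sum_n(1+|n|^2)^{-d-1}W(u_\lambda^n)$ by the Cauchy--Schwarz inequality. Thus (b) holds with
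\[
\nu(k)=C\sum_n(1+|n|^2)^{-d-1}\int_\gamma|k|^2|(u_\lambda^n)_k|^2|d\lambda| .
\]
By the first bound in \eqref{res}, the total mass of $\nu$ is at most $C\sum_n(1+|n|^2)^{-d}<\infty$.

(c) Here $\ell=\sqrt{\tau_j}$, and $\sum_j\min(\tau_j|k|^2,\tau_j^{-1}|k|^{-2})\le4$ for every $k\neq0$. Sum (b) over $j$.
\end{proof}

\subsection{Comparing the steps $\dt$ and $2\dt$}

Theorem \ref{thm:bias} shows that most steps are good, but $W(u)$ involves the unknown coefficients. To test a given step, put
\[
\mathsf D(\tau)=\frac1\tau\bE|X_\tau-X_0|^2=\int\bar\rho\,\operatorname{tr}\bar a,\qquad \delta(\tau)=\mathsf D(\tau)-\mathsf D(2\tau).
\]
Given $X_\tau$ on the torus, the increments over $[0,\tau]$ and $[\tau,2\tau]$ are independent. By reversibility their means are $-\tau b_\tau(X_\tau)$ and $\tau b_\tau(X_\tau)$. Therefore
\begin{equation}
\label{delta}
\delta(\tau)=\tau\int|b_\tau|^2\rho\ \ge0 .
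\end{equation}
Looking for a scale at which a monotone quantity is nearly constant is a familiar idea in quantitative homogenization \cite{AKM}. Here a single octave suffices, and the medium need not be statistically homogeneous.

\begin{theorem}
\label{thm:test}
Let $X$ satisfy \eqref{model} and let $h\le\sqrt\tau\le1$. Then
\[
\dist(X,\bar X_{\tau,h})\le C\big(\delta(\tau)+\tau\big)^\alpha .
\]
If $d=1$, then
\[
c\,\delta(\tau)-C\tau\ \le\ \dist(X,\bar X_{\tau,h})\ \le\ C\delta(\tau)+C\tau\log(2/\tau).
\]
\end{theorem}

\begin{proof}
Proposition \ref{prop:A} in Appendix \ref{ap1} shows that $W(u)\le C(\delta+\tau)^\alpha\|Lu\|^2$ for all $u$ in the domain of $L$. For $d=1$, Proposition \ref{prop:B}(a),(b) in Appendix \ref{ap2} gives the same bound with $\alpha=1$. Since $\int_\gamma s^2|\lambda+s|^{-2}|d\lambda|\le Cs$, we have $\int_\gamma\|Lu_\lambda\|^2|d\lambda|\le C\cE(f)$. Both upper bounds now follow from \eqref{contour}. The lower bound is Proposition \ref{prop:B}(a),(c).
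\end{proof}

The reason behind Proposition \ref{prop:A} is as follows. By \eqref{delta}, a small $\delta$ makes the fitted drift negligible, on most of the torus, over many scales above $\sqrt\tau$. On these scales affine functions nearly solve the fitted equation. This forces the gradient of a solution to oscillate less at each smaller scale, so little energy reaches the band.

\section{Total Error and Selection of the Time-Step}
\label{sec:total}

Suppose that a trajectory of length $T$ is recorded with a step $\tau_*\le T^{-1/(2d)}$. Let $\cT$ be the set of steps $2^j\tau_*$ that lie in $[T^{-1/(2d)},T^{-1/(4d)}]$. For $\tau\in\cT$, let $\hat X_\tau$ be fitted to the subsampled series with $h=\sqrt\tau$. We select the most central of these fits, that is, the smallest minimizer $\hat\tau$ of $\sum_{\tau'\in\cT}\dist(\hat X_\tau,\hat X_{\tau'})$.

\begin{theorem}
\label{thm:total}
(a) For every $X$ satisfying \eqref{model}, all $\tau,h\in(0,1]$ and $T=N\tau\ge2$,
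\[
\bE\dist(\bar X,\hat X)\le Ch^{-d}T^{-1/2}\log T .
\]
(b) For $T\ge C$ and every $X$ satisfying \eqref{model}, $\ \bE\dist(X,\hat X_{\hat\tau})\le C/\log T$.

\noindent (c) For $\Lambda\ge3$ and $T\ge C$, some $X$ satisfying \eqref{model} has $\ \bE\min_{\tau\in\cT}\dist(X,\hat X_\tau)\ge c/\log T$.
\end{theorem}

\begin{proof}
(a) The $k$-th Fourier coefficient of $\hat\rho$, or of an entry of $\hat\rho\hat a$, has the form $\tilde\eta(hk)N^{-1}\sum_jY_j$. Here $Y_j$ is a function of $(U_j,\xi_j)$, periodic in $U_j$, and $\bE|Y_j|^2\le C$ by \eqref{gauss}. The Markov property and the spectral gap give $|\Cov(Y_0,Y_j)|\le Ce^{-c(j-1)\tau}$. So the average has variance at most $C/T$. Since $\sum_k|\tilde\eta(hk)|\le Ch^{-d}$, the quantity
\[
\omega=\|\hat\rho-\bar\rho\|_\infty+\|\hat\rho\hat a-\bar\rho\bar a\|_\infty
\]
satisfies $\bE\omega\le Ch^{-d}T^{-1/2}$.

Suppose that $\omega\le c$. Then $\hat X$ is uniformly elliptic and has spectral gap at least $2c_1$. Define $\hat m,\hat B,\hat u$ as for $\bar X$. For $\lambda\in\gamma$ and $\|f\|_{H^2}\le1$,
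\[
|(\hat B-\bar B)(v,\psi)|\le C\omega\|v\|_\lambda\|\psi\|_\lambda,\qquad
|(\hat m-\bar m)(f,\psi)|\le\frac{C\omega\|\psi\|_\lambda}{(1+|\lambda|)^{1/2}},\qquad
\|\bar u\|_\lambda\le\frac{C}{(1+|\lambda|)^{1/2}} .
\]
Coercivity gives $\|\hat u-\bar u\|_\lambda\le C\omega(1+|\lambda|)^{-1/2}$, and hence $|\hat m(f,\hat u)-\bar m(f,\bar u)|\le C\omega/(1+|\lambda|)$. As before, we use the contour integral for $t\ge\omega$ and the initial values for $t\le\omega$. This gives $\dist(\bar X,\hat X)\le C\omega\log(2/\omega)$. If $\omega>c$, we use $\dist\le1$. In both cases $\dist(\bar X,\hat X)\le C(\omega+T^{-1})\log T$, which proves (a).

(b) Let $\mu$ be the average of $\dist(X,\hat X_\tau)$ over $\cT$. The average distance from $\hat X_{\hat\tau}$ to the fits is at most the average over all pairs of fits, which is at most $2\mu$. Hence $\dist(X,\hat X_{\hat\tau})\le3\mu$. Since $|\cT|\asymp\log T$, part (a) and Theorem \ref{thm:bias}(c) give $\bE\mu\le C/\log T+CT^{-1/4}\log T$.

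(c) Take the process of Proposition \ref{prop:slow} below with $n=\lceil\log_2T\rceil$. Its bias is at least $c/\log T$ for every $\tau\in\cT$. By (a), the sum over $\cT$ of the expected sampling errors is $O(T^{-1/4}\log^2T)$.
\end{proof}

The variance bound in (a) also applies to $Y_j=|\xi_j|^2/\tau$. Thus the empirical version of $\delta(\tau)$ has mean absolute error at most $CT^{-1/2}$, and the test in Theorem \ref{thm:test} can be run before any equation is fitted.

\section{Examples}
\label{sec:ex}

\subsubsection*{A Potential with Many Scales}

\begin{proposition}
\label{prop:slow}
Let $\Lambda\ge3$ and $d\ge1$. For every $\ell_0\le c$ there is an $X$ satisfying \eqref{model} with $a=I$ whose bias is at least $c$ whenever $\ell=\ell_0$. For every integer $n\ge C$ there is such an $X$ with
\[
\dist(X,\bar X_{\tau,h})\ge c/n\qquad\text{whenever}\qquad 2^{-n}\le\max(h,\sqrt\tau)\le 1/(4n).
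\]
\end{proposition}

\begin{proof}
First let $d=1$. We use the scale function $s$, for which $s'\propto1/\rho$, and the functional $\cN_r$ of Appendix \ref{ap2}. For the first claim take $1/\rho\propto2+\sin(2\pi\lceil1/\ell_0\rceil x)$. On each interval of length $2\ell$, $s$ is an affine function plus a sinusoid whose amplitude and period are comparable to $\ell$. So the integrand of $\cN_\ell(s)$ is at least $c$.

For the second claim take $1/\rho\propto2+\sin(2\pi2^jx)$ on the arc $[(j-1)/n,j/n)$, $j=1,\dots,n$, with one normalizing constant. Choose $j$ with $2^{-j}\le\ell<2^{1-j}$. The same lower bound on the integrand holds on the middle half of the $j$-th arc, so $\cN_\ell(s)\ge c/n$. Both claims follow from Proposition \ref{prop:B}(c).

For $d>1$ let $\rho$ and the observables depend only on $x_1$. The band energies in Proposition \ref{prop:B}(c) are unchanged, and \eqref{twosided} gives the same lower bounds.
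\end{proof}

\subsubsection*{Non-overlapping Bins}

The sign in \eqref{twosided} depends on the form of the estimator. Let $d=2$, $\rho=1$, $y=2\pi nx$ and
\[
a(x)=I+\frac12\begin{pmatrix}\sin y_1\sin y_2&\cos y_1\cos y_2\\ \cos y_1\cos y_2&\sin y_1\sin y_2\end{pmatrix}.
\]
Since $\dv a=0$, the drift and the correctors vanish, and the homogenized matrix is $I$. So for a smooth non-constant $f$, $I_f^X$ converges as $n\to\infty$ to its value $I_f^0>0$ for Brownian motion.

Now use disjoint square bins of side $1/(2n)$, with infinitely many observations and $\dt\to0$. The fitted drift is zero. The fitted diffusion matrix is the bin average of $a$, which is the checkerboard $(1\pm\kappa)I$ with $\kappa=2/\pi^2$. This equation has stationary density $\rho'=1\mp\kappa$ and generator $(1-\kappa^2)\Delta/(2\rho')$. As $\rho'$ tends weakly to one, its integrated autocorrelation tends to $I_f^0/(1-\kappa^2)>I_f^0$. Thus the lower bound in \eqref{twosided} fails for this fit.

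\section{Conclusion}
\label{sec:conc}

For reversible periodic diffusions satisfying \eqref{model} and the estimators \eqref{rhohat}--\eqref{ahat}, two practical rules from \cite{CT} hold without any smoothness. The scaling $\dx\sim\sqrt\dt$ gives the largest bins that do not widen the band of wavelengths responsible for the bias. With such bins and a small step, agreement of the mean squared increments per unit time at $\dt$ and $2\dt$ guarantees a small bias in the correlation functions at all times.

The results have several limits. The exponent $\alpha$ is not explicit, and we prove a converse to the doubling test only for $d=1$. The lower bound $c/\log T$ concerns these fitted equations and is not a minimax bound, since correlation functions can be estimated faster directly. Reversibility is used in \eqref{pop}, section \ref{sec:forms} and \eqref{delta}. We do not treat non-reversible dynamics, hidden variables, or confining potentials on $\bR^d$.

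\appendix
\section{The Doubling Test in Any Dimension}
\label{ap1}

\begin{proposition}
\label{prop:A}
If $h\le\sqrt\tau$, then $W(u)\le C(\delta(\tau)+\tau)^\alpha\|Lu\|^2$ for all $u$ in the domain of $L$.
\end{proposition}

The form $W$ is the same for all $h\le\sqrt\tau$, so we take $h=\sqrt\tau$. We put $\eps=\delta(\tau)+\tau$ and work with real functions. We may assume that $\eps$ is small, since $W(u)\le C\|Lu\|^2$ always holds. The proof combines touching by paraboloids, as in \cite{CC}, with Widman's hole-filling argument \cite{Wi}.

For a closed cube $Q$ of side $r$, let $tQ$ be its concentric dilate and let $(g)_Q$ be the Lebesgue average of $g$ over $Q$. For a smooth function $\phi$ put
\[
\Omega(Q)=\osc_Q\phi+r^2\sup_Q|\bar L\phi| .
\]
Since $\bar L$ is uniformly elliptic in divergence form, the following standard estimates hold \cite[Chapter 8]{GT}. Caccioppoli's inequality, and the local maximum principle with the Poincar\'e inequality, give
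\begin{equation}
\label{cacc}
r\,(|\nabla\phi|^2)_Q^{1/2}\le C\,\Omega(2Q),\qquad \Omega(Q)\le Cr\,(|\nabla\phi|^2)_{2Q}^{1/2}+Cr^2\sup_{2Q}|\bar L\phi| .
\end{equation}
The De Giorgi--Nash estimate gives $|\phi(x)-\phi(y)|\le C(|x-y|/r)^\alpha\Omega(2Q)$ on $\frac32Q$. Moser's Harnack inequality gives $\sup_{B_t}\phi\le C(\inf_{B_t}\phi+t^2\sup_{B_{4t}}|\bar L\phi|)$ when $\phi\ge0$ in the ball $B_{4t}$.

We call $Q$ \emph{tame} if $r\sup_Q|\bar b|\le1$. Subcubes of a tame cube are tame. On tame cubes the non-divergence form in \eqref{pop} gives additional information.

\begin{lemma}
\label{lem:slope}
For each $\sigma\in(0,1)$ there is $\kappa>0$, depending only on $\sigma,d,\Lambda,\eta$, with the following property. Suppose that $Q$ has side $r$, that $2Q$ is tame, and that $\osc_Q\phi\ge\sigma\Omega(2Q)$. Then there is $x\in\frac32Q$ such that $|(\nabla\phi)_{Q'}|\ge\kappa\Omega(2Q)/r$ for every cube $Q'\ni x$ of side at most $\kappa r$.
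\end{lemma}

\begin{proof}
The case $\Omega(2Q)=0$ is trivial. Otherwise rescale so that $r=1$ and $\Omega(2Q)=1$. The ellipticity constants do not change, and now $|\bar b|\le1$ on $2Q$. For $M\ge32$ and $y\in Q$ let
\[
g(y)=\min_{x\in2Q}\Big\{\phi(x)+\frac M2|x-y|^2\Big\}.
\]
A minimizer satisfies $|x-y|\le\sqrt{2/M}\le1/4$, so it lies in $\frac32Q$. By the H\"older estimate we can fix $M=M(\sigma)$ so that $0\le\phi-g\le\sigma/2$ on $Q$. Then $\osc_Qg\ge\sigma/2$. Since $g$ is Lipschitz, it is differentiable at some interior point $y$ with $|\nabla g(y)|\ge\sigma/(4\sqrt d)$. Let $x$ be a minimizer for this $y$. Then $\nabla g(y)=M(y-x)=\nabla\phi(x)$, so
\[
\sigma/(4\sqrt d)\le|\nabla\phi(x)|\le\sqrt{2M}.
\]
Put $\phi_1(z)=\phi(z)-\phi(x)-\nabla\phi(x)\cdot(z-x)$. The function
\[
\phi_1(z)+\frac M2|z-x|^2=\phi(z)+\frac M2|z-y|^2-g(y)
\]
is non-negative on $2Q$ and vanishes at $x$. Because $|\bar b|\le1$, its image under $\bar L$ is bounded by $CM$, and so is $\bar L\phi_1$. The Harnack inequality gives $|\phi_1|\le CMt^2$ on $B_t(x)$ for $t\le1/16$. If $Q'\ni x$ has side $r'\le c$, Caccioppoli's inequality for $\phi_1$ on $Q'$ now gives $|(\nabla\phi)_{Q'}-\nabla\phi(x)|\le CMr'$. It remains to take $\kappa$ small.
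\end{proof}

\begin{lemma}
\label{lem:reg}
If $v$ is smooth and periodic and $|\bar Lv|\le1$, then $\ h\|\nabla^2v\|+h\|b_\tau\cdot\nabla Sv\|\le C\eps^\alpha$.
\end{lemma}

\begin{proof}
By Meyers' theorem \cite{Me}, $\|\nabla v\|_{L^p}\le C$ for some $p>2$ depending only on $d$ and the ellipticity constants. By H\"older's inequality, every periodic $g$ with $|g|\le C$ satisfies
\begin{equation}
\label{meyers}
\int g^2\big(|\nabla v|^2+|\nabla Sv|^2\big)\le C\Big(\int g^2\Big)^{1-2/p}.
\end{equation}
Take $g=h|b_\tau|$ and $g=h|\bar b|$. By \eqref{pop} and \eqref{delta}, both $h\|b_\tau\cdot\nabla Sv\|$ and $h\|\bar b\cdot\nabla v\|$ are at most $C\eps^\alpha$. It remains to bound the Hessian.

\smallskip\noindent
{\bf Step 1: one cube.} For $Q$ of side $r\le1$, let $Q'$ range over its $n^d$ congruent subcubes, and put
\begin{align*}
\Phi(Q)&=\int_Q|\nabla v-(\nabla v)_Q|^2,\\
J(Q)&=\Phi(Q)-\sum_{Q'}\Phi(Q')=\sum_{Q'}|Q'|\,|(\nabla v)_{Q'}-(\nabla v)_Q|^2,\\
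E(Q)&=r^2|Q|+\min\big(1,r\sup_Q|\bar b|\big)^2\int_Q|\nabla v|^2 .
\end{align*}
Let $Q_0=\frac18Q$. We claim that for each $\sigma\in(0,1)$ there are $C_\sigma$ and a multiple $n$ of $8$, independent of $Q$, such that
\begin{equation}
\label{onecube}
\Phi(Q_0)\le C\sigma^2\Phi(Q)+C_\sigma J(Q)+CE(Q).
\end{equation}
If $Q$ is not tame, then $\Phi(Q_0)\le E(Q)$. Suppose that $Q$ is tame, and let $\phi=v-(\nabla v)_Q\cdot x$. Then $|Q|r^2\sup_Q|\bar L\phi|^2\le2E(Q)$, and \eqref{cacc} gives
\begin{equation}
\label{two}
\Phi(Q_0)\le C|Q|r^{-2}\Omega(2Q_0)^2,\qquad |Q|r^{-2}\Omega(4Q_0)^2\le C\Phi(Q)+CE(Q).
\end{equation}
If $\osc_{2Q_0}\phi\le\sigma\Omega(4Q_0)$, then $\Omega(2Q_0)\le\sigma\Omega(4Q_0)+r^2\sup_Q|\bar L\phi|$, and \eqref{onecube} follows from \eqref{two}. Otherwise we apply Lemma \ref{lem:slope} to $2Q_0$, with $n\ge4/\kappa$. One subcube $Q'$ then has $|(\nabla\phi)_{Q'}|\ge\kappa\Omega(4Q_0)/r$. Hence $J(Q)\ge n^{-d}\kappa^2|Q|r^{-2}\Omega(4Q_0)^2$. The first inequality in \eqref{two} gives $\Phi(Q_0)\le C_\sigma J(Q)$, which proves the claim.

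\smallskip\noindent
{\bf Step 2: iteration.} Let $Q_r(z)$ be the cube of side $r$ centered at $z$, and put
\[
V(r)=r^{-d}\int_{\bT^d}\Phi(Q_r(z))dz,\qquad E_*(r)=r^2+\int_{\bT^d}\min(1,r\beta_r)^2|\nabla v|^2,\qquad \beta_r(x)=\sup_{Q_{2r}(x)}|\bar b| .
\]
Then $V\le\|\nabla v\|^2\le C$, and $E_*$ is non-decreasing. For every integer $n\ge1$,
\[
r^{-d}\int_{\bT^d}J(Q_r(z))dz=V(r)-V(r/n)\ge0 .
\]
Integrate \eqref{onecube} over the center of $Q$ and fix $\sigma$ small. Since $8$ divides $n$, we get
\[
V(r/n)\le V(r/8)\le\tfrac12V(r)+C_1\big(V(r)-V(r/n)\big)+CE_*(r).
\]
Thus $V(r/n)\le\vartheta V(r)+CE_*(r)$ with $\vartheta=(C_1+\frac12)/(C_1+1)<1$. Iterating over the scales $2hn^j$ gives
\[
V(2h)\le C(h/R)^\alpha+CE_*(R),\qquad 2h\le R\le1 .
\]
By \eqref{pop}, $\beta_R(x)^2\le Ch^{-d}\int_{Q_{4R}(x)}|b_\tau|^2$. Hence $\int(R\beta_R)^2\le C(R/h)^{d+2}\delta$, by \eqref{delta}. Choose $R=h\eps^{-1/(2d+4)}$. Then $2h\le R\le\eps^{1/3}$ and $\int(R\beta_R)^2\le C\eps^{1/2}$. By \eqref{meyers}, $E_*(R)\le C\eps^\alpha$, and so $V(2h)\le C\eps^\alpha$.

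\smallskip\noindent
{\bf Step 3: the Hessian.} Let $Q$ have side $h$. Since $|\nabla\bar a|\le C/h$, the interior $H^2$ estimate for Lipschitz coefficients \cite[Theorem 8.8]{GT} applies after rescaling. We use it for $v-(\nabla v)_{2Q}\cdot x$ minus its mean over $2Q$, and obtain
\[
h^2\int_Q|\nabla^2v|^2\le C\Phi(2Q)+Ch^2\int_{2Q}|\bar a:\nabla^2v|^2 .
\]
Integration over the center gives $h^2\|\nabla^2v\|^2\le C(V(2h)+h^2+h^2\|\bar b\cdot\nabla v\|^2)\le C\eps^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A}]
Suppose first that $|Lu|\le1$. Then $L_\tau u=\tau^{-1}\int_0^\tau P_tLu\,dt$ is also bounded by one. Let $v$ be the smooth periodic solution of $\bar\rho\bar Lv=S(\rho L_\tau u)$, whose right side has mean zero. Then $|\bar Lv|\le1$ and $\bar\cE(v,\psi)=\cE_\tau(u,S\psi)$. Put $e=u-Sv$, so that $\|\nabla e\|\le C$. By \eqref{decE}, $\cE_\tau(e,S\psi)=G(v,\psi)$ for all $\psi\in H^1$. Taking $\psi=e$ gives
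\[
\cE_\tau(e)=G(v,e)-\int\rho\,(e-Se)L_\tau e\le CG(v)^{1/2}+Ch\|L_\tau e\| .
\]
By \eqref{mult}, $G(v)\le Ch^2\|\nabla^2v\|^2$. Taylor's formula with integral remainder, the upper bound in \eqref{gauss} and Minkowski's inequality give
\[
\|L_\tau e\|\le1+\|L_\tau Sv\|\le1+\|b_\tau\cdot\nabla Sv\|+C\|\nabla^2v\| .
\]
By \eqref{K} and Lemma \ref{lem:reg}, $W(u)\le CK(u,v)\le C\eps^\alpha$.

Now let $F=Lu$ satisfy only $\|F\|=1$. Fix $p_0\in(1,2)$ such that $L^{p_0}$ embeds in $H^{-1}$. Split $F$ at the level $|F|=M\ge1$ and center both parts with respect to $\rho$. One part is bounded by $2M$, and the other has $L^{p_0}$ norm at most $CM^{1-2/p_0}$. Since $W(\cdot)\le\|\nabla\cdot\|^2$, we get $W(u)\le C(M^2\eps^\alpha+M^{2-4/p_0})$. The choice $M=\eps^{-\alpha/4}$ completes the proof, with a smaller exponent.
\end{proof}

\section{The Doubling Test in Dimension One}
\label{ap2}

Let $d=1$. The scale function $s$ is defined by $s'=c_0/(\rho a)$, where $c_0$ is chosen so that $s(x+1)=s(x)+1$. It is bi-Lipschitz, and $s(X_t)$ is a martingale. In the variable $s$ the generator is $c_0s'(2\rho)^{-1}d^2/ds^2$, with a coefficient between $c$ and $C$.

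If $g$ is a periodic function plus an affine one, we measure its deviation from affine functions, as in \cite{Do}, by
\[
\cN_r(g)=\int_0^1n_r(g,x)dx,\qquad n_r(g,x)=r^{-3}\min_{p,p'}\int_{x-r}^{x+r}|g(y)-p-p'y|^2dy .
\]
This quadratic form is translation invariant, and its multiplier is comparable to $\min(r^2k^4,r^{-2})$. Hence changing $r$ by a bounded factor changes $\cN_r$ by a bounded factor. By \eqref{band}, $W\ge c\,\cN_\ell$ for all $\tau,h$, and $W\asymp\cN_{\sqrt\tau}$ when $h\le\sqrt\tau$.

\begin{proposition}
\label{prop:B}
(a) $\delta(\tau)\asymp\cN_{\sqrt\tau}(s)$.

\noindent (b) If $h\le\sqrt\tau$, then $W(u)\le C(\cN_{\sqrt\tau}(s)+\tau)\|Lu\|^2$ for all $u$ in the domain of $L$.

\noindent (c) Let $u^{(1)},u^{(2)}$ be the Poisson solutions of Theorem \ref{thm:bias}(a) for $\cos2\pi x$ and $\sin2\pi x$. For all $\tau,h\in(0,1]$, both $W(u^{(1)})+W(u^{(2)})$ and $\dist(X,\bar X_{\tau,h})$ are at least $c\,\cN_\ell(s)-C\ell^2$.
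\end{proposition}

\begin{proof}
(a) The function $\chi=s-x$ is periodic, and the martingale property gives $\tau b_\tau=(I-P_\tau)\chi$. By \eqref{delta} and the spectral theorem,
\[
\delta(\tau)\asymp\min_g\big\{\tau^{-1}\|\chi-g\|^2+\tau\|Lg\|^2\big\}.
\]
We pass to the variable $s$ and minimize in Fourier series. This shows that $\delta(\tau)\asymp\cN_{\sqrt\tau}(\chi\circ s^{-1})=\cN_{\sqrt\tau}(s^{-1})$.

On an interval $I$, the functions $x$ and $s$ have comparable norms in $L^2(I)$ modulo constants. The distance of each from the span of the other is its norm times the sine of the angle between them. These two distances are therefore comparable. Since $s$ is bi-Lipschitz, we obtain $c\,\cN_{cr}(s^{-1})\le\cN_r(s)\le C\cN_{Cr}(s^{-1})$, and (a) follows.

(b) Let $F=du/ds$. It has mean zero with respect to $ds$, and $dF/dx=2\rho Lu/c_0$. So $|F|\le C\|Lu\|$. On $I=[x-r,x+r]$, Taylor's formula in the variable $s$ gives
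\[
\big\|u-u(x)-F(x)(s-s(x))\big\|_{L^2(I)}\le Cr^2\|Lu\|_{L^2(I)} .
\]
Consequently,
\begin{equation}
\label{flux}
\Big|\cN_r(u)^{1/2}-\Big(\int_0^1|F(x)|^2n_r(s,x)dx\Big)^{1/2}\Big|\le Cr\|Lu\| .
\end{equation}
Taking $r=\sqrt\tau$ proves (b).

(c) Let $F_i=du^{(i)}/ds$. We show that $F_1^2+F_2^2\ge c$ at every point $x_0$. Choose a unit linear combination $f=\cos2\pi(x-x_1)$ of the two observables so that $g=f-\int f\rho$ vanishes at $x_0$. Since $\rho\ge\Lambda^{-1}$, we have $|\int f\rho|\le1-c$. Thus $g$ changes sign exactly once in $(x_0,x_0+1)$, and $\int\rho|g|\ge c$. The Lipschitz function $\Psi(y)=\int_{x_0}^y\rho g$ therefore has constant sign on $[x_0,x_0+1]$, and $\max|\Psi|\ge c$. The corresponding combination of $F_1$ and $F_2$ is $F=F(x_0)-2\Psi/c_0$. Since $\int F\,ds=0$, we get $|F(x_0)|\ge c$, as claimed.

Now \eqref{flux} with $r=\ell$, together with $W\ge c\,\cN_\ell$, gives the bound on the band energies. The bound on $\dist$ follows from \eqref{twosided}, because $\int_0^\infty(1+t)^{-2}dt=1$ and $\cN_\ell(s)\le C$.
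\end{proof}

\end{document}
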